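# A short proof of minimax optimality for kernel-based functional linear expectile regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Expectile regression; Fisher information; functional data analysis; minimax rate; reproducing kernel Hilbert space.

*MSC 2020:* Primary 62G08; secondary 62C20.

*Abstract:* Liu et al. (2022) identified $n^{-2r/(2r+1)}$ as the minimax rate of prediction for functional linear expectile regression in a reproducing kernel Hilbert space (RKHS). In this article, we give short proofs of their lower and upper bounds. The lower bound follows from a one-variable calculus inequality and Markov's inequality, without packing sets, Kullback–Leibler divergences, or a reduction to testing. The upper bound follows from a tangent inequality for the loss and two variance calculations. Both arguments give explicit finite-sample bounds and allow a noncentred predictor and a penalty with a null space.

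## 1. INTRODUCTION

Many regression problems involve a predictor that is a curve and a response whose distribution is skewed or heteroscedastic. The expectiles of Newey & Powell (1987) describe such a response beyond its mean while retaining a differentiable loss. We consider the model

$$
Y=\int_{\mathcal T}X(t)\beta_0(t)\,dt+\varepsilon, \tag{1}
$$

in which $X$ is a square-integrable process on a compact Euclidean set $\mathcal T$, and the integral is the conditional $\tau$th expectile of $Y$.

For mean regression, Yuan & Cai (2010) and Cai & Yuan (2012) obtained the optimal prediction rate when $\beta_0$ lies in an RKHS. Liu et al. (2022) extended the result to expectiles, and theirs is the only proof of this extension that we know. Its lower bound combines the Gilbert–Varshamov lemma, a Kullback–Leibler calculation for asymmetric normal errors, and a multiple-testing theorem (Tsybakov, 2008, Theorem 2.5). Its upper bound expands the stochastic error into five resolvent terms and bounds them twice, in different norms, using four auxiliary lemmas. The weights in this expansion depend on the estimator, so its empirical operators are not averages of independent terms.

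Other analyses treat neighbouring problems. For least squares, Caponnetto & De Vito (2007) and Hsu, Kakade & Zhang (2012) control the noise and the empirical covariance through an effective dimension. Tong & Ng (2018), Lee & Kim (2026), and Mostafaiy (2026) study least squares with functional predictors, the last two under fourth-moment conditions like the one below. Mourtada & Rosasco (2022) give an elementary analysis of ridge regression with bounded covariates. For Euclidean covariates, expectile loss is covered by Farooq & Steinwart (2019), using entropy numbers, and by Kalogridis (2026), using symmetrization and contraction.

In this article, the main simplification is a direct proof of the lower bound. Under a uniform prior on a cube, no coordinate is likely to be estimated accurately, so it is unlikely that half of them are. Working one coordinate at a time goes back to Assouad (1983), and averaging a score over a prior is the idea behind the van Trees inequality (Gill & Levit, 1995). In their usual forms, those tools bound an expected loss, whereas here a probability must tend to one. We obtain this by bounding the height of the likelihood through its variation, a device that Górecki et al. (2024) use to bound mutual information.

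For the upper bound, the ingredients are standard: the basic inequality of penalized estimation (van de Geer, 2000), a norm that includes the penalty (Shang & Cheng, 2015), and the noise and covariance estimates of the least-squares literature above. Our point is that they suffice. Once convexity has been used, the asymmetry of the loss needs no further attention.

Section 2 states the assumptions and theorems, and Section 3 compares the arguments. All proofs are in the appendix. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal L_2=\mathcal L_2(\mathcal T)$ and $P_n$ for the average over $n$ independent copies of $(X,Y)$. The relation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants.

## 2. THEORETICAL PROPERTIES

### 2.1. Expectile Loss and the Estimator

Fix $\tau\in(0,1)$ and put

$$
r_\tau(u)=|\tau-\mathbb 1(u<0)|\,u^2,\qquad \psi(u)=\tfrac12 r_\tau'(u),\qquad \kappa=\min(\tau,1-\tau).
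$$

Let $\mathcal H=\mathcal H_0\oplus\mathcal H_1\subset\mathcal L_2$ be an RKHS, where $\mathcal H_0$ has finite dimension $M\ge0$ and $\mathcal H_1$ has the square-integrable reproducing kernel $K$. Write $J(\beta,\gamma)$ for the inner product of the $\mathcal H_1$-components of $\beta$ and $\gamma$, and set $J(\beta)=J(\beta,\beta)$. The leading example is the second-order Sobolev space, with $J(\beta)=\int(\beta'')^2$ and $M=2$. For $\lambda>0$, the estimator is any

$$
\hat\beta_n\in\arg\min_{\beta\in\mathcal H}\ \big\{P_n\,r_\tau(Y-\langle X,\beta\rangle)+\lambda J(\beta)\big\}. \tag{2}
$$

A minimizer exists. Indeed, projection onto $\mathcal H_0$ plus the span of the $n$ representers $\int K(\cdot,t)X_i(t)\,dt$ does not increase the objective. On this finite-dimensional space, the objective is continuous, and it is coercive modulo the directions along which it is constant.

The prediction error of an estimator $\tilde\beta$ is $\|\tilde\beta-\beta_0\|_C^2$, where

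$$
\|\beta\|_C^2=E_{X^*}\langle X^*,\beta\rangle^2
$$

and $X^*$ is a copy of $X$ independent of the sample.

### 2.2. Kernels and Assumptions

Let $C$ be the covariance kernel of $X$, and let $L_K$ and $L_C$ be the integral operators with kernels $K$ and $C$. We use the standard fact that $L_K^{1/2}$ maps $(\ker L_K)^\perp\subset\mathcal L_2$ isometrically onto $\mathcal H_1$ (see, e.g., Cucker & Smale, 2002). Denote the positive eigenvalues of $T=L_K^{1/2}L_CL_K^{1/2}$ by $v_1\ge v_2\ge\cdots$. The two assumptions of Liu et al. (2022) are as follows.

- **(A1)** $v_k\asymp k^{-2r}$ for some $r>0$.
- **(A2)** For some $c\ge1$ and all $f\in\mathcal L_2$, $\ E\langle X-EX,f\rangle^4\le c\,\{E\langle X-EX,f\rangle^2\}^2$.

Since $X$ is square-integrable, $\sum_kv_k=E\|L_K^{1/2}(X-EX)\|_{\mathcal L_2}^2<\infty$. Assumption A1 therefore forces $r>1/2$. We set

$$
\delta_n=n^{-2r/(2r+1)},\qquad c_0=\inf_{k\ge1}k^{2r}v_{k+1}>0,\qquad N=M+1+\sum_{k\ge1}\frac{v_k}{v_k+\lambda}.
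$$

The original theorem statements leave the conditions on the errors implicit. We use Assumption A3 for the upper bound and Assumption A4 for the lower bound.

- **(A3)** $E\{\psi(\varepsilon)\mid X\}=0$, and $E[\{E(\varepsilon^2\mid X)\}^2]\le\sigma^4$ for some $0<\sigma<\infty$.
- **(A4)** $\varepsilon$ is independent of $X$ and has a positive, continuously differentiable density $q$ with $I=\int (q')^2/q<\infty$.

The first part of Assumption A3 says that the conditional $\tau$th expectile of $\varepsilon$ is zero. The second part holds if $\varepsilon$ is independent of $X$ with finite variance, if $E(\varepsilon^2\mid X)$ is bounded, or if $E\varepsilon^4<\infty$.

Liu et al. (2022) prove their lower bound for the asymmetric normal density $q(u)\propto\exp\{-r_\tau(u)/s^2\}$. This density satisfies both assumptions, because $q'/q=-2\psi/s^2$ and $\int q'=0$. A lower bound for it is also a lower bound over any class of error laws that contains it.

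### 2.3. Minimax Convergence Properties

**Theorem 1 (Minimax lower bound).** *Suppose that Assumptions A1 and A4 hold. For all $a,R>0$, all $n\ge1/(c_0R^2)$, and every $\mathcal L_2$-valued estimator $\tilde\beta$,*

$$
\sup_{J(\beta_0)\le R^2}\mathbb P_{\beta_0}\big\{\|\tilde\beta-\beta_0\|_C^2\ge a\delta_n\big\}\ \ge\ 1-\frac{8(1+\sqrt I)\sqrt a}{(c_0R^2)^{1/(4r+2)}}. \tag{3}
$$

*In particular,*

$$
\lim_{a\to0}\liminf_{n\to\infty}\inf_{\tilde\beta}\sup_{J(\beta_0)\le R^2}\mathbb P_{\beta_0}\big\{\|\tilde\beta-\beta_0\|_C^2\ge a\delta_n\big\}=1.
$$

**Theorem 2 (Minimax upper bound).** *Suppose that Assumptions A1–A3 hold. For all $n$, all $\lambda,z>0$, and all $\beta_0\in\mathcal H$,*

$$
\mathbb P_{\beta_0}\left\{\|\hat\beta_n-\beta_0\|_C^2>\frac{32}{\kappa^2}\Big(\frac{z\sigma^2N}{n}+\lambda J(\beta_0)\Big)\right\}\le\frac{\sqrt{8c}}{z}+\frac{32cN^2}{n}. \tag{4}
$$

*In particular, if $\lambda\asymp\delta_n$, then*

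$$
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\beta_0\in\mathcal H}\mathbb P_{\beta_0}\big\{\|\hat\beta_n-\beta_0\|_C^2\ge A\{1+J(\beta_0)\}\delta_n\big\}=0. \tag{5}
$$

Thus $\hat\beta_n$ attains the minimax rate $\delta_n$ on every set $\{J(\beta_0)\le R^2\}$, with no restriction on the $\mathcal H_0$-component of $\beta_0$.

These statements differ from displays (3) and (4) of Liu et al. (2022) in three necessary ways. First, the rate applies to the squared norm, as in their text; Theorem 1 rules out that rate for the norm itself. Second, the limit in the upper bound is taken as $A\to\infty$. Third, a bound that is uniform over $\mathcal H$ must account for the size of $\beta_0$, as the next result shows.

**Proposition 1.** *Under Assumption A1, for any joint law of $(X,\varepsilon)$, any $n$, any $B>0$, and any estimator $\tilde\beta$,*

$$
\sup_{\beta_0\in\mathcal H}\mathbb P_{\beta_0}\{\|\tilde\beta-\beta_0\|_C^2\ge B\}=1.
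$$

Proposition 1 also gives the lower bound in its literal form, over all of $\mathcal H$ and under Assumption A1 alone. It is not used to prove either theorem.

## 3. DISCUSSION

Apart from basic Hilbert space theory, the proofs use only calculus and the Cauchy–Schwarz and Markov inequalities. Table 1 shows what replaces each step of the original argument.

TABLE 1: Ingredients of the two proofs.

| Bound | Liu et al. (2022) | This article |
|---|---|---|
| Lower | Gilbert–Varshamov packing | Uniform prior on a cube |
| Lower | Kullback–Leibler calculation for one density | Variance of the score |
| Lower | Multiple-testing theorem | $\sup f\le\int(f+\lvert f'\rvert)$ and Markov's inequality |
| Upper | Resolvent formula with estimated weights | Tangent inequality |
| Upper | Five terms, two norms, and four lemmas | Two variance calculations |

The shorter route also gives slightly more. The lower bound holds for every error density satisfying Assumption A4. The upper bound covers the unpenalized space $\mathcal H_0$, which the original reduction to the range of $L_K^{1/2}$ leaves out.

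Like the original result, Theorem 2 is a bound in probability for deterministic $\lambda$. It does not address expected prediction error or tuning by cross-validation.

## APPENDIX

All of the proofs use the same coordinates. Let

$$
V=\{\beta\in\mathcal H_1:E\langle X,\beta\rangle=0\},
$$

a closed subspace of codimension at most one in $\mathcal H_1$. Under the isometry $\beta=L_K^{1/2}f$, we have $\operatorname{Var}\langle X,\beta\rangle=\langle f,Tf\rangle$. Apply the spectral theorem to this compact quadratic form restricted to $V$. It gives a $J$-orthonormal basis of $V$ consisting of vectors $e_1,e_2,\dots$ with

$$
E\langle X,e_j\rangle\langle X,e_k\rangle=w_k\,\mathbb 1(j=k),\qquad v_{k+1}\le w_k\le v_k, \tag{6}
$$

and possibly further vectors $e$ for which $\langle X,e\rangle=0$ almost surely.

The inequalities in (6) come from the Courant–Fischer formula, which expresses the $k$th eigenvalue as the maximum, over $k$-dimensional subspaces, of the minimum Rayleigh quotient. Restriction to $V$ cannot increase this maximum, and every $(k+1)$-dimensional subspace of $\mathcal H_1$ meets $V$ in dimension at least $k$. When $X$ is centred, $V=\mathcal H_1$ and $w_k=v_k$.

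Put $g_k=e_k/\sqrt{w_k}$. The random variables $\langle X,g_k\rangle$ are then centred and orthonormal.

*Proof of Theorem 1.* Let $m=\lfloor(c_0R^2n)^{1/(2r+1)}\rfloor\ge1$. Draw $\theta$ uniformly from $[0,1]^m$ and generate the data with slope

$$
\beta_\theta=n^{-1/2}\sum_{k=1}^m\theta_kg_k .
$$

By (6), $J(\beta_\theta)\le n^{-1}\sum_{k\le m}w_k^{-1}\le m^{2r+1}/(c_0n)\le R^2$. Write $\Pr$ for the joint law of $\theta$ and the data. The statistics $\tilde\theta_k=\sqrt n\,E_{X^*}\langle X^*,\tilde\beta\rangle\langle X^*,g_k\rangle$ satisfy Bessel's inequality,

$$
n\|\tilde\beta-\beta_\theta\|_C^2\ge\sum_{k=1}^m(\tilde\theta_k-\theta_k)^2. \tag{7}
$$

Given $\theta$, the data have density $p_\theta=\prod_iq(y_i-\langle x_i,\beta_\theta\rangle)$ with respect to $\nu=(P_X\otimes\text{Lebesgue})^{\otimes n}$. The score for $\theta_k$ is

$$
\partial_k\log p_\theta=-n^{-1/2}\sum_{i=1}^n\langle X_i,g_k\rangle\,\frac{q'}{q}(\varepsilon_i).
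$$

The $n$ terms of the sum are independent and centred, each with variance $I$. Hence $\int|\partial_kp_\theta|\,d\nu\le\sqrt I$ by the Cauchy–Schwarz inequality.

A nonnegative, continuously differentiable function $f$ on $[0,1]$ satisfies

$$
\sup f\le\min f+\int_0^1|f'|\le\int_0^1(f+|f'|).
$$

Apply this to $\theta_k\mapsto p_\theta$, holding the data and the other coordinates fixed. For any $t>0$, the set $\{\theta_k:|\tilde\theta_k-\theta_k|\le t\}$ has length at most $2t$, so

$$
\int_0^1\mathbb 1(|\tilde\theta_k-\theta_k|\le t)\,p_\theta\,d\theta_k\le2t\int_0^1(p_\theta+|\partial_kp_\theta|)\,d\theta_k .
$$

Integrating over the data and the other coordinates gives

$$
\Pr\{|\tilde\theta_k-\theta_k|\le t\}\le2t(1+\sqrt I). \tag{8}
$$

If the sum in (7) is less than $mt^2/2$, then more than $m/2$ of the $m$ events in (8) occur. Markov's inequality for the number that occur yields

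$$
\Pr\Big\{\|\tilde\beta-\beta_\theta\|_C^2<\frac{mt^2}{2n}\Big\}\le4t(1+\sqrt I).
$$

Choose $t$ so that $mt^2/(2n)=a\delta_n$. Since $m\ge\frac12(c_0R^2n)^{1/(2r+1)}$, we have $t\le2\sqrt a\,(c_0R^2)^{-1/(4r+2)}$. The supremum in (3) is at least the corresponding average over $\theta$, and (3) follows. ∎

*Proof of Theorem 2.* Define

$$
\|\beta\|_\lambda^2=\|\beta\|_C^2+\lambda J(\beta).
$$

The functions with $\|\beta\|_\lambda=0$ form a subspace of $\mathcal H_0$. Almost surely, they affect neither the objective in (2) nor the prediction error, so we factor them out. On $V$, the norm $\|\cdot\|_\lambda$ is equivalent to $J^{1/2}$, and $V$ has codimension at most $M+1$ in $\mathcal H$. Therefore $(\mathcal H,\|\cdot\|_\lambda)$ is a Hilbert space on which $\langle x,\cdot\rangle$ is continuous for each $x\in\mathcal L_2$.

By (6), the basis of $V$ remains orthogonal in this space, and $\|e_k\|_\lambda^2=w_k+\lambda$. Normalize it and add at most $M+1$ vectors to obtain an orthonormal basis $(u_j)$ of $\mathcal H$. Put $W_j=\langle X,u_j\rangle$ and $S=\sum_jW_j^2$. Each added vector has $EW_j^2\le\|u_j\|_\lambda^2=1$, so

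$$
\sum_jEW_j^2\le M+1+\sum_k\frac{w_k}{w_k+\lambda}\le N.
$$

Assumption A2 gives $EW_j^4\le8\{c(\operatorname{Var}W_j)^2+(EW_j)^4\}\le8c(EW_j^2)^2$. The Cauchy–Schwarz inequality then gives $ES^2=\sum_{j,k}EW_j^2W_k^2\le8cN^2$.

We need to control only two random quantities, neither of which involves the estimator:

$$
\Delta^2=\sum_{j,k}\{P_nW_jW_k-EW_jW_k\}^2,\qquad G^2=\sum_j\{P_n\psi(\varepsilon)W_j\}^2.
$$

Each expression in braces is an average of independent, identically distributed, centred variables. Summing their variances, and using $|\psi(u)|\le|u|$ and Assumption A3, we find

$$
E\Delta^2\le\frac{ES^2}{n}\le\frac{8cN^2}{n},\qquad
EG^2\le\frac{E\{E(\varepsilon^2\mid X)\,S\}}{n}\le\frac{\sqrt{8c}\,\sigma^2N}{n}. \tag{9}
$$

If $h=\sum_jh_ju_j$, then $\langle X,h\rangle=\sum_jh_jW_j$ and $\|h\|_\lambda^2=\sum_jh_j^2$. By the Cauchy–Schwarz inequality, simultaneously for all $h\in\mathcal H$,

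$$
\big|P_n\langle X,h\rangle^2-\|h\|_C^2\big|\le\Delta\|h\|_\lambda^2,\qquad
\big|P_n\psi(\varepsilon)\langle X,h\rangle\big|\le G\|h\|_\lambda. \tag{10}
$$

The function $r_\tau(u)-\kappa u^2$ is convex and differentiable, so it lies above its tangents. Equivalently,

$$
r_\tau(u-s)-r_\tau(u)\ge-2\psi(u)s+\kappa s^2\qquad(u,s\in\mathbb R). \tag{11}
$$

Now take $h=\hat\beta_n-\beta_0$. The objective in (2) is no larger at $\hat\beta_n$ than at $\beta_0$. Applying (11) with $u=\varepsilon_i$ and $s=\langle X_i,h\rangle$, and expanding $J(\beta_0+h)$, gives

$$
\kappa P_n\langle X,h\rangle^2+\lambda J(h)\le2P_n\psi(\varepsilon)\langle X,h\rangle-2\lambda J(\beta_0,h).
$$

Since $\kappa\le1$ and $\lambda|J(\beta_0,h)|\le\sqrt{\lambda J(\beta_0)}\,\|h\|_\lambda$, it follows from (10) that

$$
\kappa(1-\Delta)\|h\|_\lambda^2\le2\big\{G+\sqrt{\lambda J(\beta_0)}\big\}\|h\|_\lambda .
$$

On the event $\Delta\le1/2$, therefore,

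$$
\|h\|_C^2\le\|h\|_\lambda^2\le32\kappa^{-2}\{G^2+\lambda J(\beta_0)\}.
$$

By (9) and Markov's inequality, $\mathbb P(\Delta>1/2)\le32cN^2/n$ and $\mathbb P(G^2>z\sigma^2N/n)\le\sqrt{8c}/z$. This proves (4).

Finally, choose $c_1$ with $v_k\le c_1k^{-2r}$ for all $k$. Because $r>1/2$,

$$
N\le M+1+\int_0^\infty\frac{dx}{1+\lambda x^{2r}/c_1}=M+1+O(\lambda^{-1/(2r)}).
$$

For $\lambda\asymp\delta_n$, this gives $N/n=O(\delta_n)$ and $N^2/n=O(n^{(1-2r)/(2r+1)})\to0$. Letting $n\to\infty$ and then $z\to\infty$ in (4) proves (5). ∎

*Proof of Proposition 1.* Take $\beta_0=\sum_{k=1}^{n+1}\theta_kg_k$, where the $\theta_k$ are independent normal variables with mean zero and variance $s^2$, independent of $(X_i,\varepsilon_i)_{i\le n}$. Condition on $(X_i,\varepsilon_i)_{i\le n}$, and choose a unit vector $b\in\mathbb R^{n+1}$ orthogonal to the $n$ vectors $(\langle X_i,g_k\rangle)_{k\le n+1}$.

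The data depend on $\theta$ only through its projection onto $b^\perp$, which is independent of the normal variable $b^\top\theta$. With $\tilde\theta_k=E_{X^*}\langle X^*,\tilde\beta\rangle\langle X^*,g_k\rangle$, Bessel's inequality gives

$$
\|\tilde\beta-\beta_0\|_C^2\ge(b^\top\tilde\theta-b^\top\theta)^2.
$$

The density of $b^\top\theta$ is at most $1/(2s)$, so the right-hand side is less than $B$ with probability at most $\sqrt B/s$. Averaging over $(X_i,\varepsilon_i)_{i\le n}$ and letting $s\to\infty$ completes the proof. ∎
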